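\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand\mc{\mathcal}
\newcommand\seg[3]{#1\langle #2,#3\rangle}
\newcommand\im{\operatorname{im}}
\newcommand\parbf[1]{\smallskip\noindent\textbf{#1}}
\let\emptyset\varnothing

\title{A Short Algebraic Translation from LTL\\ to COCOA and Parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A chain of co-B\"uchi automata (COCOA) represents an omega-regular language
canonically, by sorting words according to their natural colors.
Ehlers and Khalimov showed that the COCOA of an LTL or LDL formula can be
computed in doubly exponential time without first building a deterministic
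parity automaton.

We give a shorter proof of their theorem, with a different procedure.
It works in the monoid of functions that finite words induce on sets of states
of a weak alternating automaton. Each level of the chain is obtained from the
previous one by taking the factors of certain idempotents, and is recognized by
a deterministic co-B\"uchi automaton that is read off the monoid. No breakpoint
construction, B\"uchi determinization, or argument about history-determinism is
needed before the final call to the known canonization of co-B\"uchi automata.
For a weak alternating automaton with $n$ states, the chain has at most $2^n$
levels and is computed in time polynomial in $2^{n2^n}$ and the size of the
input. Doubly exponential translations from LDL into deterministic parity and
limit-deterministic B\"uchi automata follow in a few lines.
\end{abstract}

\section{Introduction}

A canonical representation is most useful when it is easy to obtain from a
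specification. For omega-regular languages, Ehlers and Schewe~\cite{ES}
introduced a canonical representation based on \emph{natural colors}.
A language $L$ gives every infinite word a color, which is even exactly for the
words of $L$. The words of color at least $\ell$ form a co-B\"uchi language
$L^\ell$, and the canonical automata~\cite{AK} for $L^1,\ldots,L^k$ form the
\emph{chain of co-B\"uchi automata} (COCOA) for $L$.

Specifications are commonly written in linear temporal logic (LTL) or in its
extension, linear dynamic logic (LDL). One way to get their COCOA is to build a
deterministic parity automaton (DPA) and apply the algorithm of~\cite{ES}.
Ehlers and Khalimov~\cite{EK} found a direct way, which starts from a weak
alternating automaton and takes doubly exponential time; they also showed that
doubly exponential time is necessary. Their proof passes through two B\"uchi
automata, nondeterministic and deterministic floating automata, and
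history-deterministic automata. Its running-time analysis uses a bound on the
number of levels that comes from B\"uchi determinization.
How much of this is needed?

We show that one finite monoid and Ramsey's theorem suffice. Besides Ramsey's
theorem, we quote three standard algorithms: the translation of formulas into
weak alternating automata, the membership test for periodic words, and the
canonization of a single co-B\"uchi automaton. We assume no result about natural
colors. The proof combines classical tools for semigroups with the idea, due to
Bohn and L\"oding~\cite{BL}, of coloring finite words. Here is an outline.

\paragraph*{LDL$\,\to\,$COCOA}
The set of states that accept $uw$ is a function of the set of states that
accept $w$. This function is the \emph{profile} of $u$. We describe an infix of
a word by a \emph{segment}: the suffix language at its start together with its
profile. By Ramsey's theorem, every word ends by repeating one idempotent
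segment, a \emph{loop}, and the loop determines whether the word is in $L$.
Level $0$ consists of all segments. Level $\ell$ consists of the factors of the
rejecting loops (for odd $\ell$) or of the accepting loops (for even $\ell$) of
level $\ell-1$. A word is in $L^\ell$ exactly when all its late segments are on
level $\ell$. A deterministic automaton checks this by extending a segment for
as long as it stays on the level, and then starting a new one.

\paragraph*{LDL$\,\to\,$DPA and LDL$\,\to\,$LDBA}
Since the level automata are deterministic, their plain product is a DPA.
It gives each word its natural color. Guessing that color yields a
limit-deterministic B\"uchi automaton (LDBA).

\paragraph*{Paper structure.}
Section~\ref{sec:prelims} fixes definitions and states the quoted facts.
Section~\ref{sec:cocoa} proves the main result, Theorem~\ref{thm:cocoa}.
Sections~\ref{sec:dpa} and~\ref{sec:ldba} derive the other two translations.
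Section~\ref{sec:related} credits the ideas we use and compares the proofs, and
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelims}

For a word $w=a_0a_1\ldots$ over a finite alphabet $\Sigma$, let
$w_{i:j}=a_i\ldots a_{j-1}$. For $L\subseteq\Sigma^\omega$, the \emph{suffix
language} of a finite word $p$ is $\{w\mid pw\in L\}$. We write $p\sim_L p'$
when $p$ and $p'$ have the same suffix language.

\begin{fact}[\cite{Ram}]\label{fact:ramsey}
If the pairs $i<j$ from an infinite set $J\subseteq\mathbb N$ are labelled by
elements of a finite set, then $J$ has an infinite subset all of whose pairs
have the same label.
\end{fact}

\subsection{Weak alternating automata}

In an alternating B\"uchi automaton $\mc A=(\Sigma,Q,q_0,\delta,F)$, each
$\delta(q,a)$ is a positive Boolean formula over $Q$, possibly \emph{true} or
\emph{false}. The size $|\mc A|$ is the total size of the table of $\delta$.
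The automaton is \emph{weak} if $Q$ has a total preorder $\gtrsim$ such that
$q\gtrsim q'$ whenever $q'$ occurs in some $\delta(q,a)$, and $F$ is a union of
equivalence classes of $\gtrsim$.

A \emph{run} from $q$ on a finite or infinite word $w=a_0a_1\ldots$ is a
$Q$-labelled tree of depth at most $|w|$ whose root is labelled $q$. For each
node at a depth $i<|w|$, with label $r$, the labels of its children must occur
in $\delta(r,a_i)$ and form a set that satisfies this formula. For finite $w$,
the \emph{frontier} of the run is the set of labels at depth $|w|$. For infinite
$w$, the run is \emph{accepting} if every infinite branch visits $F$ infinitely
often. In a weak automaton, such a branch eventually stays in $F$.
The language $L(\mc A)$ consists of the words with an accepting run from $q_0$.

We need nothing about LTL and LDL except the next fact. It is also the starting
point of~\cite{EK}.

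\begin{fact}[{\cite[proof of Thm.~2]{FZ}}]\label{fact:ldl}
From an LDL or LTL formula $\varphi$ one can compute, in time
$2^{\mathit{poly}(|\varphi|)}$, a weak alternating automaton of size
$2^{O(|\varphi|)}$ with $O(|\varphi|)$ states whose language is the set
$L(\varphi)$ of models of $\varphi$.
\end{fact}

\begin{fact}[\cite{KVW}]\label{fact:lasso}
Whether a weak alternating automaton $\mc A$ has an accepting run from a given
state on $v^\omega$ can be decided in time polynomial in $|\mc A|$ and $|v|$.
\end{fact}

The latter is the one-letter nonemptiness test for the product of $\mc A$ with
a cycle that spells $v$.

\subsection{Parity automata and canonical co-B\"uchi automata}

All other automata have transition-based acceptance. A run of a parity automaton
is accepting if the least color it sees infinitely often is even. A run of a
B\"uchi automaton must take infinitely many accepting transitions, and a run of
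a co-B\"uchi automaton may take only finitely many rejecting ones. We write tDPA
and tDCA for deterministic parity and co-B\"uchi automata. An automaton is
\emph{history-deterministic} if some strategy, choosing each transition from the
letters read so far, produces an accepting run on every accepted word.
Deterministic automata trivially have this property.

\begin{fact}[\cite{AK}]\label{fact:canon}
From a history-deterministic co-B\"uchi automaton, in particular from a tDCA,
one can compute in polynomial time the \emph{canonical automaton} of its
language. This is an equivalent history-deterministic co-B\"uchi automaton with
the least possible number of states, and up to isomorphism it depends only on
the language.
\end{fact}

\subsection{Canonical chain representation (COCOA)}

We use the definition of~\cite{ES} in the form given in~\cite{EK}.
Fix $L\subseteq\Sigma^\omega$. Call an infinite word \emph{even} if it is in $L$
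and \emph{odd} otherwise. Let $J\subseteq\mathbb N$ be infinite. An
\emph{injection into $w$ at $J$} is a word obtained from $w$ by inserting,
before each position $j\in J$, a finite and possibly empty word $u_j$ with
$w_{0:j}\,u_j\sim_L w_{0:j}$. The \emph{level languages} are
$L^0=\Sigma^\omega$ and, for $\ell\geq1$,
\[
 L^\ell=\Bigl\{w\in L^{\ell-1}\Bigm|
 \begin{array}{l}
 \text{for every infinite $J$, some injection into $w$ at $J$}\\
 \text{is in $L^{\ell-1}$ and has the parity of $\ell$}
 \end{array}\Bigr\}.
\]
Let $k$ be the largest index with $L^k\neq\emptyset$. The \emph{COCOA} for $L$
is the sequence $(\mc A^1,\ldots,\mc A^k)$ of the canonical automata of
$L^1,\ldots,L^k$. The \emph{natural color} of $w$ is the largest $\ell$ with
$w\in L^\ell$. For the language of a weak alternating automaton, our proof will
show that $k$ and these automata exist.

\section{Translating LDL into COCOA}\label{sec:cocoa}

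Fix a weak alternating automaton $\mc A=(\Sigma,Q,q_0,\delta,F)$ with $n$
states. Let $L=L(\mc A)$ and $N=2^{n2^n}$. We first define profiles and
segments, and turn sets of segments into automata. We then find the set of
segments for each level, bound the number of levels, and state the procedure.

\subsection{Types and profiles}

The \emph{type} $\tau(w)\subseteq Q$ of an infinite word $w$ is the set of
states from which $\mc A$ has an accepting run on $w$. The \emph{profile} of a
finite word $u$ is the function $[u]:2^Q\to2^Q$ given by
\[
 [a](X)=\{q\mid X\text{ satisfies }\delta(q,a)\}\quad(a\in\Sigma),\qquad
 [a_1\ldots a_m]=[a_1]\circ\cdots\circ[a_m].
\]
The profiles form a monoid $M$ under composition, which we write as a product,
with identity $1=[\varepsilon]$. Clearly $|M|\leq N$. Let $M^+$ be the set of
profiles of nonempty words.

\begin{lemma}\label{lem:profiles}
\leavevmode
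\begin{enumerate}
\item[(a)] $\tau(uw)=[u](\tau(w))$ for all $u\in\Sigma^*$ and
 $w\in\Sigma^\omega$.
\item[(b)] If $v_i,v_i'$ are nonempty words with $[v_i]=[v_i']$ for all $i$,
 then $\tau(v_0v_1\ldots)=\tau(v_0'v_1'\ldots)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By induction on $|u|$, we have $q\in[u](X)$ if and only if some run from $q$ on
$u$ has its frontier inside $X$. An accepting run on $uw$ is a run on $u$ with
an accepting run on $w$ attached to each node at depth $|u|$. This gives~(a).

For (b), let $\rho$ be an accepting run from $q$ on $v_0v_1\ldots$. We build a
run $\rho'$ from $q$ on $v_0'v_1'\ldots$ block by block. Each node of $\rho'$ at
the start of $v'_i$ gets an equally labelled \emph{partner} in $\rho$ at the
start of $v_i$; the partner of the root is the root. Take such a node, with
label $r$. Below its partner, $\rho$ contains a run from $r$ on $v_i$, with some
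frontier $X$. Then $r\in[v_i](X)=[v_i'](X)$, so we can attach to our node a run
on $v'_i$ with frontier inside $X$. The nodes at the end of this new piece
receive partners at the end of the old piece.

Along an infinite branch of $\rho'$, the partners lie on an infinite branch of
$\rho$. By weakness, that branch eventually stays in $F$. So the branch of
$\rho'$ visits $F$ infinitely often, and $\rho'$ is accepting. The other
inclusion is symmetric.
\end{proof}

\subsection{Suffix languages, segments, and loops}

We represent suffix languages by sets of types. Let
$R=\{\tau(w)\mid w\in\Sigma^\omega\}$. For $s\subseteq R$ and $x\in M$, let
$sx=\{X\in R\mid x(X)\in s\}$. Profiles map $R$ into $R$ by
Lemma~\ref{lem:profiles}(a), so $(sx)y=s(xy)$. Put
\[
 s_0=\{X\in R\mid q_0\in X\},\qquad S=\{s_0x\mid x\in M\}.
\]
By Lemma~\ref{lem:profiles}(a), and because every element of $R$ is the type of
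some word,
\begin{equation}\label{eq:suffix}
 pw\in L\iff\tau(w)\in s_0[p],
 \qquad\text{and}\qquad
 p\sim_Lp'\iff s_0[p]=s_0[p'].
\end{equation}

A \emph{segment} is an element of $S\times M$; there are at most $N^2$ of them.
The segment of a word $w$ between positions $i\leq j$ is
$\seg wij=(s_0[w_{0:i}],[w_{i:j}])$. We call $(s,x)$ a \emph{factor} of $(t,y)$
if
\[
 y=\alpha x\beta\quad\text{and}\quad s=t\alpha
 \qquad\text{for some }\alpha,\beta\in M.
\]
This relation is reflexive and transitive. If $i\leq i'\leq j'\leq j$, then
$\seg w{i'}{j'}$ is a factor of $\seg wij$.

A \emph{loop} is a segment $(s,e)$ with $e\in M^+$, $ee=e$, and $se=s$.
A word \emph{ends in} this loop if it can be written as $pv_0v_1\ldots$, where
$s_0[p]=s$ and every $v_i$ is a nonempty word of profile $e$. The positions at
which the $v_i$ begin are the \emph{cut points}. A word may end in several
loops.

\begin{lemma}\label{lem:loops}
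\leavevmode
\begin{enumerate}
\item[(a)] For every infinite $J\subseteq\mathbb N$, every infinite word ends in
 some loop with all cut points in $J$.
\item[(b)] For every loop, some word ends in it, and all such words have the
 same parity.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $w$, label each pair $i<j$ from $J$ by $\seg wij$.
Fact~\ref{fact:ramsey} gives positions $j_0<j_1<\cdots$ in $J$ all of whose
pairs have the same label $(s,e)$. Comparing the three pairs among
$j_0,j_1,j_2$ shows that $ee=e$ and $se=s$.

(b) Choose $p$ with $s_0[p]=s$ and a nonempty $v$ with $[v]=e$. Then $pv^\omega$
ends in $(s,e)$. By \eqref{eq:suffix} and Lemma~\ref{lem:profiles}(b), any word
that ends in $(s,e)$ is in $L$ if and only if $\tau(v^\omega)\in s$.
\end{proof}

The \emph{parity of a loop} is the parity of the words that end in it.

\subsection{Deterministic automata for closed sets of segments}

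A set $K$ of segments is \emph{closed} if it contains all factors of its
elements. Its language is
\[
 L(K)=\{w\in\Sigma^\omega\mid
 \seg wij\in K\text{ for all sufficiently large $i$ and all $j>i$}\}.
\]

\begin{lemma}\label{lem:test}
If $K$ is closed and $w$ ends in the loop $\lambda$, then $w\in L(K)$ if and
only if $\lambda\in K$.
\end{lemma}

\begin{proof}
The segment of $w$ between any two distinct cut points is $\lambda$. So
$\lambda$ occurs arbitrarily late, and every segment of $w$ that starts after
the first cut point is a factor of $\lambda$.
\end{proof}

Define a tDCA $\mc D(K)$ with states $S\times M$ and initial state $(s_0,1)$.
On a letter $a$, it moves from $(s,x)$ to $(s,x[a])$ if the latter is in $K$,
and this transition is accepting. Otherwise it takes a rejecting transition to
$(sx[a],1)$.

\begin{lemma}\label{lem:dca}
If $K$ is closed, then $\mc D(K)$ recognizes $L(K)$.
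\end{lemma}

\begin{proof}
After $j$ letters of $w$, the state is $\seg wij$, where $i$ is the position
reached by the latest rejecting transition, or $0$ if there was none. The next
transition is accepting exactly when $\seg wi{j+1}\in K$. If infinitely many
transitions are rejecting, then segments outside $K$ start arbitrarily late, so
$w\notin L(K)$. Otherwise $i$ reaches a final value, and $\seg wij\in K$ for all
$j>i$. Every later segment is a factor of one of these, so $w\in L(K)$.
\end{proof}

\subsection{Incremental construction of the COCOA levels}

\begin{definition}[level sets]\label{def:levels}
Let $K^0=S\times M$. For $\ell\geq1$, let $K^\ell$ be the set of all factors of
those loops in $K^{\ell-1}$ that have the parity of $\ell$.
\end{definition}

Every $K^\ell$ is closed, and therefore $K^0\supseteq K^1\supseteq\cdots$.
The next lemma is the core of the proof. The intuition is that an injection at
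the cut points leaves the loop of a word intact, as a factor of the new loop.
Conversely, any loop with that factor can be produced by injecting the missing
part.

\begin{lemma}\label{lem:main}
$L^\ell=L(K^\ell)$ for every $\ell\geq0$.
\end{lemma}

\begin{proof}
For $\ell=0$ both sides are $\Sigma^\omega$. Let $\ell\geq1$ and assume
$L^{\ell-1}=L(K^{\ell-1})$.

\smallskip\noindent($\subseteq$)
Let $w\in L^\ell$. By Lemma~\ref{lem:loops}(a), $w=pv_0v_1\ldots$ ends in a loop
$(s,e)$. Taking the cut points as $J$, we obtain an injection
\[
 w'=p\,u_0v_0\,u_1v_1\ldots\in L^{\ell-1}
\]
with the parity of $\ell$. Let $\lambda$ be a loop in which $w'$ ends. It has
the parity of $\ell$, and it lies in $K^{\ell-1}$ by Lemma~\ref{lem:test}.
Hence $\lambda\in K^\ell$, and $w'\in L(K^\ell)$ by the same lemma. We have
$se=s$, and $s[u_i]=s$ by~\eqref{eq:suffix}. So every block $v_i$ of $w'$ still
has the segment $(s,e)$. Therefore $(s,e)\in K^\ell$, and $w\in L(K^\ell)$ by
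Lemma~\ref{lem:test}.

\smallskip\noindent($\supseteq$)
Let $w\in L(K^\ell)$. Then $w\in L^{\ell-1}$, because
$K^\ell\subseteq K^{\ell-1}$. Let $J$ be infinite. By Lemma~\ref{lem:loops}(a),
$w=pv_0v_1\ldots$ ends in a loop $(s,e)$ with all cut points in $J$. By
Lemma~\ref{lem:test}, $(s,e)\in K^\ell$. So there are a loop
$(t,f)\in K^{\ell-1}$ with the parity of $\ell$ and finite words $u,z$ such that
\[
 f=[u]\,e\,[z]\qquad\text{and}\qquad s=t[u].
\]
Then $s[z]=se[z]=tf=t$, and so $s[zu]=s$. By~\eqref{eq:suffix}, we may insert
$zu$ at every cut point and the empty word at the other positions of $J$.
This gives the injection
\[
 w'=p\,(zu)v_0\,(zu)v_1\ldots=pz\,(uv_0z)(uv_1z)\ldots,
\]
which ends in $(t,f)$. Thus $w'$ has the parity of $\ell$, and
$w'\in L^{\ell-1}$ by Lemma~\ref{lem:test}. Hence $w\in L^\ell$.
\end{proof}

To bound the number of levels, we compare the sizes of the images of profiles.

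\begin{lemma}\label{lem:depth}
If $K^\ell\neq\emptyset$, then $\ell\leq2^n$.
\end{lemma}

\begin{proof}
We claim that if a loop $(s,e)$ is a factor of a loop $(t,f)$ of the other
parity, then $|\im f|<|\im e|$. Write $f=\alpha e\beta$ with $s=t\alpha$, and put
\[
 x=\alpha e,\qquad y=e\beta f,\qquad g=yx.
\]
Then $xy=f$, $yf=y$, and $tx=s$. It follows that $gg=yfx=g$ and $xgy=f$;
moreover $eg=g=ge$. Hence $|\im f|\leq|\im g|$ and $\im g\subseteq\im e$.
If the claim fails, then $\im g=\im e$. The idempotent $g$ fixes every element
of its image, so $ge=e$, that is, $e=g=yx$. Choose nonempty words $u,v$ with
profiles $x,y$, and a word $p$ with $s_0[p]=t$. The word
$p(uv)^\omega=pu(vu)^\omega$ ends in both $(t,f)$ and $(s,e)$, although their
parities differ. This contradiction proves the claim.

If $K^\ell\neq\emptyset$, then unfolding Definition~\ref{def:levels} gives loops
$\lambda_\ell,\ldots,\lambda_1$, each a factor of the next, where
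$\lambda_i\in K^{i-1}$ has the parity of $i$. By the claim, their image sizes
are $\ell$ distinct numbers between $1$ and $2^n$.
\end{proof}

\begin{example}
Consider $\mathsf{FG}\,a$ over $\Sigma=\{a,b\}$. Take $Q=\{q_0,q_1\}$,
$F=\{q_1\}$, $\delta(q_0,a)=\delta(q_0,b)=q_0\lor q_1$, $\delta(q_1,a)=q_1$, and
$\delta(q_1,b)=\mathit{false}$. Then $S=\{s_0\}$ and $M=\{1,[a],[b]\}$, where
every word containing $b$ has profile $[b]$. There are two loops: $(s_0,[b])$ is
odd with image size~$2$, and $(s_0,[a])$ is even with image size~$3$. Every
segment is a factor of the odd loop, so $K^1=K^0$. Next,
$K^2=\{(s_0,1),(s_0,[a])\}$ and $K^3=\emptyset$. Thus $L^1=\Sigma^\omega$ and
$L^2=L(\mathsf{FG}\,a)$.
\end{example}

\subsection{Procedure to translate LDL into COCOA}

\textbf{Procedure \textsc{Chain}.}
The input is an LDL formula or a weak alternating automaton $\mc A$.
\begin{enumerate}
\item If the input is a formula, obtain $\mc A$ by Fact~\ref{fact:ldl}.
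\item Compute $M^+$ by breadth-first search from the profiles of the letters,
 keeping for each $x\in M^+$ a shortest nonempty word $v_x$ of profile $x$.
 Let $M=M^+\cup\{1\}$.
\item For each idempotent $e\in M^+$, compute $T_e=\tau(v_e^\omega)$ by
 Fact~\ref{fact:lasso}. Compute $R$ as the set of all $x(T_e)$ with $x\in M$.
 Compute $S$ and the loops, and mark a loop $(s,e)$ as even if $T_e\in s$ and as
 odd otherwise.
\item For $\ell=1,2,\ldots$, compute $K^\ell$ by Definition~\ref{def:levels}.
 If it is empty, return $(\mc A^1,\ldots,\mc A^{\ell-1})$. Otherwise obtain
 $\mc A^\ell$ from $\mc D(K^\ell)$ by Fact~\ref{fact:canon}.
\end{enumerate}

\begin{theorem}\label{thm:cocoa}
Given a weak alternating automaton $\mc A$ with $n$ states, procedure
\textsc{Chain} returns the COCOA for $L(\mc A)$ in time
$\mathit{poly}(|\mc A|)\cdot2^{O(n2^n)}$. The chain consists of at most $2^n$
automata, each with at most $2^{2n2^n}$ states. Given an LDL or LTL formula
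$\varphi$, the procedure returns the COCOA for $L(\varphi)$ in time
$2^{2^{O(|\varphi|)}}$.
\end{theorem}

\begin{proof}
Step 3 computes $R$ correctly. Indeed, $[p](T_e)$ is the type of $pv_e^\omega$,
and every type has this form by Lemmas~\ref{lem:loops}(a)
and~\ref{lem:profiles}. The parities are correct by the proof of
Lemma~\ref{lem:loops}(b). By Lemmas~\ref{lem:dca} and~\ref{lem:main},
$\mc D(K^\ell)$ recognizes $L^\ell$. If $K^\ell$ is empty, so is $L^\ell$.
Otherwise $K^\ell$ contains a loop, and a word ending in that loop is in
$L^\ell$. So the procedure stops at the first empty level language, which by
Lemma~\ref{lem:depth} has index at most $2^n+1$, and it returns the COCOA.
By minimality, $\mc A^\ell$ has at most $|S\times M|\leq N^2$ states.

For the running time, note that a profile is a table with $2^n$ entries, that
$|S|\leq|M|\leq N$, and that $|v_x|\leq N$. The factor relation is computed by
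trying all $\alpha,\beta\in M$. Hence Steps 2--4 take time polynomial in $N$ and
$|\mc A|$. The bound for formulas follows from Fact~\ref{fact:ldl}.
\end{proof}

In~\cite{EK}, the alphabet and the transition formulas are assumed to have size
$2^{O(n)}$. Then $|\mc A|\leq2^{O(n)}$, and Theorem~\ref{thm:cocoa} gives the
bound $2^{2^{O(n)}}$ of their main theorem for automata as well.

\section{Translating LDL into tDPA}\label{sec:dpa}

Let $\mc P$ be the synchronous product of $\mc D(K^1),\ldots,\mc D(K^k)$; for
$k=0$ it has one state. The color of a transition of $\mc P$ is the largest
$c\in\{0,\ldots,k\}$ such that the first $c$ components all take accepting
transitions.

\begin{theorem}\label{thm:dpa}
On every word, the least color that $\mc P$ sees infinitely often is the natural
color of the word, and $\mc P$ recognizes $L$. For an LDL formula $\varphi$,
this tDPA has $2^{2^{O(|\varphi|)}}$ states and is computed in time
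$2^{2^{O(|\varphi|)}}$.
\end{theorem}

\begin{proof}
Let $w$ have natural color $c$. The first $c$ components accept $w$, so
eventually all colors are at least $c$. If $c<k$, then component $c+1$ takes
infinitely many rejecting transitions, so infinitely many colors are at most
$c$; for $c=k$ this holds trivially. This proves the first claim.

If $w$ had the parity of $c+1$, then inserting only empty words would show
$w\in L^{c+1}$. So $w$ has the parity of $c$, and $\mc P$ recognizes $L$.

Finally, $\mc P$ has at most $N^{2k}\leq2^{2n4^n}$ states. The bounds for
formulas follow from Fact~\ref{fact:ldl} and Theorem~\ref{thm:cocoa}.
\end{proof}

\section{Translating LDL into LDBA}\label{sec:ldba}

An LDBA is a nondeterministic B\"uchi automaton with a deterministic part that
cannot be left, excludes the initial state, and contains all accepting
transitions. The usual conversion from parity to B\"uchi acceptance produces
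one.

\begin{theorem}
For an LDL formula $\varphi$, an LDBA for $L(\varphi)$ with
$2^{2^{O(|\varphi|)}}$ states can be computed in time $2^{2^{O(|\varphi|)}}$.
\end{theorem}

\begin{proof}
The deterministic part consists of a rejecting sink and a copy $\mc P_c$ of
$\mc P$ for every even $c\leq k$. In $\mc P_c$, the transitions of color $c$ are
accepting, and those of smaller color are redirected to the sink. Runs start in
one more copy of $\mc P$, without accepting transitions. Each of its transitions
may also lead to the copy of its target in any $\mc P_c$. A word has an
accepting run that ends in $\mc P_c$ exactly when $c$ is the least color that
$\mc P$ sees infinitely often. Now apply Theorem~\ref{thm:dpa}.
\end{proof}

\section{Related Works}\label{sec:related}

The indirect route to COCOA begins with a translation into deterministic
automata. This can be B\"uchi determinization~\cite{Saf,Pit}, or the
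decomposition of LTL formulas by Esparza, K\v ret\'insk\'y, and
Sickert~\cite{EKS}, which Lidell and Piterman~\cite{LP} recently used for LTL
with past. The route continues with the steps of~\cite{ES}: restructuring and
recoloring the parity automaton, extracting co-B\"uchi automata, and proving
them history-deterministic and correct for natural colors. We use neither half.

Our tools are classical. Profiles and Ramsey factorizations go back to
B\"uchi~\cite{Buc}. Loops are a variant of linked pairs, and the calculation in
Lemma~\ref{lem:depth} is the standard conjugacy argument for idempotents; see
\cite{PP}. Evaluating a weak alternating automaton backwards is the viewpoint of
Preugschat and Wilke~\cite{PW}. The second equivalence in~\eqref{eq:suffix} is
the observation behind Brzozowski's minimization algorithm~\cite{Brz}.
Alternating chains of loops are due to Wagner~\cite{Wag}, and their semigroup
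form to Carton and Perrin~\cite{CP}. Deterministic automata have been built from
monoids before, for instance in Colcombet's proof of McNaughton's
theorem~\cite{Col}.

The closest predecessor of Definition~\ref{def:levels} is the work of Bohn and
L\"oding~\cite{BL}. For each suffix language, they assign priorities to finite
words by looking at the periodic words that extend them. They compute these
priorities from the syntactic family of right congruences, and combine the
resulting machines into a DPA that is exponential only in the number of
priorities. Our level sets are a two-sided version of this idea, and
Section~\ref{sec:dpa} parallels their DPA construction. Fisman, Goldberg, and
Zimerman~\cite{FGZ} relate such colors of finite words to natural colors, and
Casares, L\"oding, and Walukiewicz~\cite{CLW} use closely related conditions to
describe canonical layered automata. What we add is the direct match with the
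injection definition (Lemma~\ref{lem:main}), carried out in a monoid where the
suffix languages and the bound on the number of levels are immediate.

\paragraph*{Comparison with the work of Ehlers and Khalimov~\cite{EK}}
We keep their plan of deriving each level from the previous one, and their way
of witnessing an injection by inserting a round trip. The proofs differ in four
places.

\parbf{Input.}
They apply the breakpoint construction~\cite{MH} to $\mc A$ and to its dual, and
find the suffix languages by equivalence tests on alternating automata. Here the
profiles are read from $\delta$, and suffix languages are compared as finite
sets.

\parbf{Levels.}
They form a product with a B\"uchi automaton, prune its components, and apply a
subset construction, so each level has a new state space. Their correctness
proof reduces to ultimately periodic words, and for this it uses the regularity
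of the level languages from~\cite{ES}. Here all levels are subsets of one set,
and Lemma~\ref{lem:main} treats arbitrary words.

\parbf{Output.}
Their co-B\"uchi automata need a strategy that resolves nondeterminism, and
their DPA needs a recursive construction with a separate correctness proof.
Here the automata are deterministic until the last step, and the DPA is their
product.

\parbf{Number of levels.}
They take the bound $2^{O(n)}$ from determinization. Here the bound $2^n$ is
Lemma~\ref{lem:depth}.

\section{Conclusion}\label{sec:conclusion}

We have reproved the doubly exponential translations from LDL into COCOA,
deterministic parity automata, and limit-deterministic B\"uchi automata.
The proof rests on one correspondence: injecting words into an infinite word
amounts to passing from its loop to a loop that has it as a factor.

Our aim was a short proof, and we make no claim about performance in practice.
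The procedure enumerates the whole monoid, which may be much larger than the
automata that the procedure of~\cite{EK} builds on the same input. We leave open
whether the level sets can be computed efficiently without this enumeration.

\begin{thebibliography}{99}\small

\bibitem{AK} B.~Abu Radi and O.~Kupferman.
Minimization and canonization of GFG transition-based automata.
\emph{Logical Methods in Computer Science} 18(3), 2022.

\bibitem{BL} L.~Bohn and C.~L\"oding.
Constructing deterministic parity automata from positive and negative examples.
\emph{TheoretiCS} 3, 2024. arXiv:2302.11043.

\bibitem{Brz} J.~A. Brzozowski.
Canonical regular expressions and minimal state graphs for definite events.
In \emph{Mathematical Theory of Automata}, 1962.

\bibitem{Buc} J.~R. B\"uchi.
On a decision method in restricted second order arithmetic.
In \emph{Logic, Methodology and Philosophy of Science}, 1962.

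\bibitem{CP} O.~Carton and D.~Perrin.
Chains and superchains for $\omega$-rational sets, automata and semigroups.
\emph{International Journal of Algebra and Computation} 7, 1997.

\bibitem{CLW} A.~Casares, C.~L\"oding, and I.~Walukiewicz.
Layered automata: A canonical model for automata over infinite words.
arXiv:2601.15940, 2026.

\bibitem{Col} T.~Colcombet.
Green's relations and their use in automata theory. In \emph{LATA}, 2011.

\bibitem{EK} R.~Ehlers and A.~Khalimov.
A naturally-colored translation from LTL to parity and COCOA.
In \emph{LICS}, 2026. arXiv:2410.01021.

\bibitem{ES} R.~Ehlers and S.~Schewe.
Natural colors of infinite words. In \emph{FSTTCS}, 2022. arXiv:2207.11000.

\bibitem{EKS} J.~Esparza, J.~K\v ret\'insk\'y, and S.~Sickert.
A unified translation of linear temporal logic to $\omega$-automata.
\emph{Journal of the ACM} 67(6), 2020.

\bibitem{FZ} P.~Faymonville and M.~Zimmermann.
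Parametric linear dynamic logic. \emph{Information and Computation} 253, 2017.

\bibitem{FGZ} D.~Fisman, E.~Goldberg, and O.~Zimerman.
A robust measure on FDFAs following duo-normalized acceptance.
arXiv:2310.16022, 2023.

\bibitem{KVW} O.~Kupferman, M.~Y. Vardi, and P.~Wolper.
An automata-theoretic approach to branching-time model checking.
\emph{Journal of the ACM} 47(2), 2000.

\bibitem{LP} D.~Lidell and N.~Piterman.
New translations from LTL with past to LDBA and DPA. arXiv:2610.15479, 2026.

\bibitem{MH} S.~Miyano and T.~Hayashi.
Alternating finite automata on $\omega$-words.
\emph{Theoretical Computer Science} 32, 1984.

\bibitem{PP} D.~Perrin and J.-\'E. Pin.
\emph{Infinite Words: Automata, Semigroups, Logic and Games}. Elsevier, 2004.

\bibitem{Pit} N.~Piterman.
From nondeterministic B\"uchi and Streett automata to deterministic parity
automata. \emph{Logical Methods in Computer Science} 3(3), 2007.

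\bibitem{PW} S.~Preugschat and T.~Wilke.
Backward deterministic and weak alternating $\omega$-automata.
arXiv:1701.01971, 2017.

\bibitem{Ram} F.~P. Ramsey.
On a problem of formal logic.
\emph{Proceedings of the London Mathematical Society} 30, 1930.

\bibitem{Saf} S.~Safra.
On the complexity of $\omega$-automata. In \emph{FOCS}, 1988.

\bibitem{Wag} K.~Wagner.
On $\omega$-regular sets. \emph{Information and Control} 43, 1979.

\end{thebibliography}
\end{document}
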